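# The Exact Value of Sample Sharing in Multi Agent Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ agents who play $d$-dimensional linear bandits on the unit ball, with no assumption on how their parameters are related. We show that the best regret obtainable by sharing samples is the value $V_T$ of an explicit convex program, which depends on the parameters only through their Gram matrix. Our main result is a polynomial-time algorithm that is told nothing about this matrix and has regret at most $\big(1+\varepsilon+\tilde O_\varepsilon(N/d)\big)V_T$ on every population, once the horizon exceeds a polynomial in $N$ and $d$. For $N\ll d$, a matching local lower bound holds at every Gram matrix, including the leading constant. For $N\gg d$, every algorithm loses a factor of order $\min(N/d,\sqrt N)$ on some population. Up to logarithmic factors, the similarities between agents can therefore be learned for free exactly when there are fewer agents than dimensions.

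## 1. Introduction

In a stochastic linear bandit, a learner pulls arms $x\in\mathbb R^d$ and receives noisy rewards of mean $\langle\theta,x\rangle$. On the unit ball, the optimal regret over $T$ rounds is of order $d\sqrt T$ (Rusmevichientong & Tsitsiklis, 2010; Zhang et al., 2025). When $N$ agents learn at once, each can use the samples of the others. Identical agents then pay about $d\sqrt{NT}$ in total, and unrelated agents pay $Nd\sqrt T$.

Cherkaoui et al. (2025) ask what can be done between these extremes when no structure is assumed. Their BASS algorithm pools the samples of two agents until the bias of pooling exceeds the uncertainty it removes. Two questions remain. For a given population, how much can sharing gain at best? Can this gain be obtained without knowing how the agents are related? They close by suggesting that arms be pulled in order to estimate similarities.

We answer both questions on the unit ball by following that suggestion. Our benchmark is a controller that knows every inner product $\langle\theta_i,\theta_j\rangle$, and hence every distance, cluster and linear dependence in the population. We compute its regret and determine when it can be matched.

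Section 2 reviews earlier work and lists our contributions. Section 3 works through two agents, and Section 4 states the model. Section 5 defines the value of sharing. Section 6 gives the algorithm and the main theorems. Proofs are in the appendices.

## 2. Related Work

**Similarities known in advance.** Cesa-Bianchi et al. (2013) and Deshmukh et al. (2017) bound the regret in terms of a given graph or task kernel. Sessa et al. (2023) adapt to one unknown number, the distance from the tasks to their mean.

**Structural assumptions.** Gentile et al. (2014) assume separated clusters. Lu & Zhang (2026) treat exact clusters with finitely many arms. The closest work is that of Yang et al. (2021; 2022), who use our protocol on the ball. For a known rank $k$ and a well-conditioned parameter matrix, they obtain regret $\tilde O(d\sqrt{kNT}+kN\sqrt T)$, which is the worst-case rate for that class up to logarithms. Hu et al. (2021) allow general arm sets, Cella et al. (2023) allow unknown rank under conditions on random arms, and Duong et al. (2026) consider tasks in sequence. These guarantees describe a class of populations rather than each population.

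**Estimation and design.** Matrix shrinkage goes back to Efron & Morris (1972). Blanchard et al. (2024) exploit the fact that, in high dimension, comparing means is easier than estimating them. Cutkosky et al. (2022) use the same fact for a single bandit with a hint. Chen et al. (2022) and Wang et al. (2023) choose which source tasks to sample for one supervised target. Our convex program has the form used by Elhamifar et al. (2012) to select representatives of a data set. The equivalence of the group lasso with Bayesian A-optimal design is due to Sagnol & Pauwels (2019).

### 2.1. Our contributions

1. *An exact bias-variance formula.* We identify the regret of the informed controller with its leading constant (Theorem 5.2).
2. *Adaptation to every population.* One algorithm attains this regret without the information when $N\ll d$ (Theorem 6.2). To our knowledge, no earlier algorithm was known to be optimal at every Gram matrix, even up to logarithmic factors.
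3. *The price of not knowing the similarities.* For $N\ge d$, this price is $\min(N/d,\sqrt N)$ up to logarithms (Theorem 6.4).

## 3. Preliminaries

### 3.1. Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_Q^2=x^\top Qx$. The $j$-th row of $W$ is $W_j$. For $p\in\mathbb R_+^N$, we set $|p|=\sum_jp_j$ and $P=\operatorname{diag}(p)$. The constants $c$, $C$ and those in $O(\cdot)$ are universal. A *sketch of width $n$* is a $d\times n$ matrix with independent $\mathcal N(0,1/d)$ entries.

### 3.2. An example with two agents

This subsection is informal. Let $\theta_1,\theta_2$ be close unit vectors and put $h=\sqrt T\|\theta_1-\theta_2\|^2/(2d)$. Measuring every coordinate of $\theta_i$ with variance $1/(p\sqrt T)$ costs regret about $pd\sqrt T/2$. Committing to an estimate with squared error $e^2$ costs about $Te^2/2$. In units of $d\sqrt T/2$:

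- learning separately costs $\min_p(2p+2/p)=4$;
- pooling costs $\min_p(2p+1/p+h)=2\sqrt2+h$;
- shrinking the difference of the two estimates by the best factor costs $\min_p\big(2p+\frac1p+\frac1{p+1/h}\big)$.

At $h=4-2\sqrt2$, the first two options cost $4$ and the third costs about $3.45$. So the best rule is not a choice between pooling and separating. With more agents, it must also decide who explores, and this is the main difficulty.

## 4. Network regret minimization

Agent $i\in\{1,\dots,N\}$ has an unknown parameter $\theta_i\in\mathbb R^d$, $d\ge2$, of norm $r_i>0$. Let $\Theta=(\theta_1,\dots,\theta_N)\in\mathbb R^{d\times N}$. In each round $t\le T$, a controller who sees the whole history chooses an arm $x_{i,t}$ in the unit ball for every agent. It observes $\langle\theta_i,x_{i,t}\rangle$ plus independent $\mathcal N(0,1)$ noise. The regret is
$$R_T(\Theta)=\mathbb E\sum_{i=1}^N\sum_{t=1}^T\big(r_i-\langle\theta_i,x_{i,t}\rangle\big).$$
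A linear change of variables extends all results to centered ellipsoids, with the corresponding Mahalanobis inner product.

Our upper bounds use two assumptions. Neither relates one agent to another.

**Assumption 4.1 (Norms).** For a known $L\ge1$, all $r_i$ lie in $[1/L,L]$.

**Assumption 4.2 (Horizon).** Fix $\varepsilon\in(0,1)$ and let $\kappa=\lceil C_0L\varepsilon^{-1}\log T\rceil$, where $C_0$ is a large universal constant. Then $T\ge\max(3,\kappa^{14}N^3d^2)$.

## 5. The value of sample sharing

### 5.1. A convex program

**Definition 5.1 (Sharing value).** Let $\Psi$ be the matrix with columns $\theta_i/\sqrt{r_i}$. Set
$$V_T(\Theta)=\min_{W\in\mathbb R^{N\times N}}\Big\{d\sqrt T\sum_{j=1}^N\|W_j\|+\frac T2\,\|\Psi-\Psi W\|_F^2\Big\}.$$

Here $W_{ji}$ is the weight that agent $i$ gives to the data of agent $j$. The first term pays for exploration and variance, and the second for bias. For unit norms, particular choices of $W$ give the following bounds.

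- **No sharing.** The identity gives $V_T\le Nd\sqrt T$.
- **Any partition.** Averaging within groups of sizes $n_g$ and means $\bar\theta_g$ gives $V_T\le d\sqrt T\sum_g\sqrt{n_g}+\frac T2\sum_i\|\theta_i-\bar\theta_{g(i)}\|^2$.
- **Any rank.** Projecting on the top $k$ right singular vectors gives $V_T\le d\sqrt{kNT}+\frac T2\sum_{l>k}\sigma_l(\Theta)^2$.

We will use a second form of the program. For an $N\times N$ matrix $H\succeq0$ and a *design* $p\in\mathbb R_+^N$, let
$$A(p)=I+H^{1/2}PH^{1/2},\qquad \Gamma(p)=H^{1/2}A(p)^{-1}H^{1/2},\qquad f(p)=|p|+\operatorname{tr}\Gamma(p).$$
The matrix $\Gamma(p)$ is the covariance of $\xi\sim\mathcal N(0,H)$ after each $\xi_j$ is observed with noise variance $1/p_j$. By Lemma A.1,
$$F(H):=\min_W\Big\{2\sum_j\|W_j\|+\|H^{1/2}(I-W)\|_F^2\Big\}=\min_pf(p).$$
With $H_\Theta=\sqrt T\,\Psi^\top\Psi/d$, we have $V_T(\Theta)=\frac{d\sqrt T}2F(H_\Theta)$.

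### 5.2. The informed controller

For $0<\delta\le1/4$, define the set of populations whose Gram matrix is nearly that of $\Theta$:
$$\mathcal U_\delta(\Theta)=\big\{\Theta':\ (1-\delta)\|\Theta w\|\le\|\Theta'w\|\le(1+\delta)\|\Theta w\|\ \text{ for all }w\in\mathbb R^N\big\}.$$
On this set, $V_T$ varies by a factor $1+O(\delta)$, by Lemma A.1(v).

**Theorem 5.2 (Regret with Known Similarities).**

(i) If $\operatorname{rank}\Theta\le\delta^3d$, then for every $T$ and every algorithm, even one that depends on $\Theta$,
$$\sup_{\Theta'\in\mathcal U_\delta(\Theta)}R_T(\Theta')\ge(1-C\delta)\,V_T(\Theta).$$

(ii) Under Assumption 4.2, there is an algorithm that is given $\Theta^\top\Theta$ and has $R_T(\Theta')\le(1+\varepsilon+C\delta)V_T(\Theta)$ for every $\Theta'\in\mathcal U_\delta(\Theta)$ satisfying Assumption 4.1.

The rank condition holds for every population when $N\le\delta^3d$.

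## 6. The Residual Probing algorithm

### 6.1. Description of the algorithm

**Queries.** A short warm-up gives estimates $\tilde r_j$ of the norms. Let $\Phi$ have columns $\phi_j=T^{1/4}\theta_j/\sqrt{\tilde r_j}$, and let $H=\Phi^\top\Phi/d$. A *query* of agent $j$ on a vector $v$ at precision $p$ returns $\langle\phi_j,v\rangle+\mathcal N(0,1/p)$. Its *price* is $p\max(1,\|v\|^2)$.

Appendix B implements queries by arm pulls. It shows that a procedure which outputs $\hat\Phi$ yields regret close to
$$\tfrac{\sqrt T}2\big(\text{total price}+\|\hat\Phi-\Phi\|_F^2\big).$$
So we must find a nearly optimal design at a price far below $dF(H)$. We do this without estimating $H$, using directions along which the agents reveal only what a candidate design would leave unexplained.

**Subroutine $\mathrm{Probes}(p,m)$.** Let $J$ be the support of $p$. Draw a sketch $G$ of width $|J|+m$. Query each $j\in J$ on each column of $G$ at precision $p_j$, and collect the answers in $Y\in\mathbb R^{(|J|+m)\times|J|}$. Using $Y$ alone, choose orthonormal vectors $o_1,\dots,o_m$ orthogonal to its columns. Return the *probes* $v_l=Go_l$.

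**Lemma 6.1 (Residual Probes).** The vectors $\Phi^\top v_1,\dots,\Phi^\top v_m$ are independent with law $\mathcal N(0,\Gamma(p))$.

Since $\partial f/\partial p_j=1-\|\Gamma(p)e_j\|^2$, agent $j$ should explore more when $\|\Gamma(p)e_j\|>1$. Estimating these norms afresh at each iteration would cost too much. Instead we track the norms of the running sums,
$$a_j(s)=\Big\|\sum_{u\le s}\Gamma(p_u)e_j\Big\|,$$
which lets all iterations share one budget of probes.

**Algorithm 1 (Residual Probing).** Let $B_0=\lceil\sqrt N\rceil$. For $B=B_0,2B_0,4B_0,\dots$, set
$$w=\lceil\sqrt{N/B}\rceil,\qquad K=\kappa^5w,\qquad m=\lceil\kappa^{18}B/w\rceil,\qquad\eta=1/(\kappa^3w),$$
and do the following.

1. *Fallback.* If $\kappa^{19}B>d$, query every agent on every basis vector at precision $1$. Output the answers and stop.

2. *Screening.* Query every agent on a sketch of width $\kappa^2B$ at precision $\kappa^{-2}$. Let $Y_j$ be the vector of answers of agent $j$, divided by $\kappa$. Start from $J_0=\emptyset$ and scan $j=1,\dots,N$. Add $j$ to $J_0$ if $|J_0|<\kappa B$ and the squared distance from $Y_j$ to $\operatorname{span}\{Y_i:i\in J_0\}$ exceeds $4\kappa^2B$. Set $p^0=\kappa^{-2}\mathbf 1_{J_0}$.

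3. *Search.* Set $\hat a_j(0)=0$. For $s=1,\dots,K$:
   - Set $\omega_j=e^{\eta(\hat a_j(s-1)-(s-1))}$ and $q_{s,j}=B\omega_j/(1+\sum_i\omega_i)$.
   - Round each $q_{s,j}+B/(\kappa N)$ to one of the two nearest multiples of $\kappa^{-5}$, independently and without bias. Add $p^0$ to obtain $p_s$.
   - Call $\mathrm{Probes}(p_s,2m)$ and name the probes $v_l,v'_l$ for $(s-1)m<l\le sm$. Query every agent twice on each probe at precision $1$. This gives answers $y_l,\bar y_l\in\mathbb R^N$ for $v_l$, and $y'_l,\bar y'_l$ for $v'_l$.
   - Set
$$\hat a_j(s)=\frac1m\Big\langle\sum_{l\le sm}y_{l,j}\,\bar y_l,\ \sum_{l\le sm}y'_{l,j}\,\bar y'_l\Big\rangle_+^{1/2},\qquad \hat f_s=|p_s|+\frac1m\sum_{l=(s-1)m+1}^{sm}\langle y_l,\bar y_l\rangle.$$

4. *Test.* If $\min_s\hat f_s>B/2$, go to the next $B$. Otherwise let $p$ be the design $p_s$ with the smallest $\hat f_s$.

5. *Sharing.* Query each $j$ in the support of $p$ on every basis vector at precision $p_j$. Let $U\subset\mathbb R^d$ be the span of the resulting noisy copies of the $\phi_j$. Query every agent on an orthonormal basis of $U$ at precision $1$. Output, as $\hat\phi_i$, the vector of $U$ whose coordinates are the answers of agent $i$, and stop.

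The running time is polynomial in $N$, $d$ and $T$.

Several ingredients are borrowed. Screening resembles online row sampling (Cohen et al., 2016), and the rounding is analyzed as in spectral sparsification (Spielman & Srivastava, 2011). Multiplicative weights over least-squares problems appear in Christiano et al. (2011). Refitting in a learned subspace is used by Yang et al. (2021).

### 6.2. Theoretical analysis

**Theorem 6.2 (Regret with Unknown Similarities).** Under Assumptions 4.1 and 4.2, Algorithm 1 satisfies, for every $\Theta$,
$$R_T(\Theta)\le\Big(1+\varepsilon+\kappa^{24}\,\frac Nd\Big)V_T(\Theta).$$

Taking $\varepsilon=(\log T)^{-1/25}$ here and $\delta=(N/d)^{1/3}$ in Theorem 5.2(i) gives the following.

**Corollary 6.3 (Optimality at Every Gram Matrix).** Fix $L$ and let $d\to\infty$, with $N\le d/(\log T)^{25}$ and $T\ge N^3d^2(\log T)^{15}$. Uniformly over $\Theta$ satisfying Assumption 4.1, Algorithm 1 has regret at most $(1+o(1))V_T(\Theta)$. For the same $\Theta$ and $\delta=(N/d)^{1/3}\to0$, every algorithm has regret at least $(1-o(1))V_T(\Theta)$ somewhere in $\mathcal U_\delta(\Theta)$.

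The term $N/d$ cannot be removed.

**Theorem 6.4 (Price of Unknown Similarities).** Let $N\ge9$ and $T\ge N^2$. For every algorithm, there is a population of unit vectors with
$$R_T(\Theta)\ge\frac1{384}\min\Big(\frac Nd,\sqrt N\Big)V_T(\Theta).$$

**Discussion.** For unit norms, Lemma A.1(iv) gives $V_T\ge d\sqrt{NT}/2$. Independent play is therefore always within a factor $O(\sqrt N)$ of $V_T$. Together with Theorems 6.2 and 6.4, this gives the following picture, up to logarithmic factors in the thresholds and in the last two rows.

| Number of agents | Best uniform bound on $R_T/V_T$ |
|---|---|
| $N\ll d$ | $1+o(1)$ |
| $d\le N\le d^2$ | $N/d$ |
| $N\ge d^2$ | $\sqrt N$ |

In the first regime, Algorithm 1 meets all the bounds of Section 5.1 at once. In particular, it has regret at most $(1+o(1))d\sqrt{kNT}$ on populations of rank $k$, with no knowledge of $k$ and no conditioning assumption.

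It can also do polynomially better than that rate. If all but $\sqrt N$ agents are identical and the others are in general position, the rank bound is of order $dN^{3/4}\sqrt T$, whereas $V_T\le2d\sqrt{NT}$. For $N\gg d$, a method designed for one class can still beat Algorithm 1 on that class.

## 7. Conclusion

On the ball, the trade-off between bias and uncertainty has an exact solution. A controller can attain it without prior knowledge as long as the number of agents stays below the dimension.

Our results concern total regret, Gaussian noise and long horizons. We have not optimized the powers of $\kappa$, and they are too large for practical use. Finite arm sets, which Cherkaoui et al. (2025) consider, are not covered, and the exact value of sharing there remains open.

## A. Appendix: Technical lemmas

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $T^Ce^{-c\kappa}$. We use at most $T^C$ such events. For $C_0$ large, they all hold except with probability $T^{-3}$.

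We use standard $\chi^2$ tail bounds and the two following facts.

- **Gaussian matrices** (Davidson & Szarek, 2001). With probability at least $1-2e^{-dx^2/2}$, all singular values of a sketch of width $n\le d$ are within $\sqrt{n/d}+x$ of $1$.
- **Matrix Bernstein** (Tropp, 2015). Let $X_j$ be independent centered symmetric $N\times N$ matrices with $\|X_j\|\le R$ and $\|\sum_j\mathbb EX_j^2\|\le\nu$. Then $\mathbb P(\|\sum_jX_j\|\ge x)\le2N\exp\big(-x^2/(2\nu+2Rx/3)\big)$.

Note that $\Gamma(p)$ is non-increasing in $p$, that $\Gamma(p)_{jj}\le1/p_j$, and that $\Gamma(p)\preceq I/\min_jp_j$.

**Lemma A.1 (Properties of $F$).** Let $H\succeq0$ have eigenvalues $\lambda_k$, and write $\Gamma=\Gamma(p)$.

(i) $\operatorname{tr}\Gamma=\min_W\{\|H^{1/2}(I-W)\|_F^2+\sum_j\|W_j\|^2/p_j\}$, where $W_j=0$ if $p_j=0$. Hence $F(H)=\min_pf(p)$.

(ii) $\operatorname{tr}(\Gamma P\Gamma)\le\operatorname{tr}\Gamma$, and for every $W$,
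$$\|H^{1/2}(I-W)\|_F^2\ge\operatorname{tr}\Gamma+\operatorname{tr}(\Gamma P\Gamma)-2\sum_j\langle\Gamma e_j,W_j\rangle.$$

(iii) $\sum_k\min(\lambda_k,1)\le F(H)\le2N$.

(iv) If $h=\max_jH_{jj}\ge1$, then $F(H)\ge\sqrt{\operatorname{tr}H/h}$.

(v) Let $\beta\ge1$ and let $D$ be diagonal with entries in $[1/\beta,\beta]$. If $0\preceq H'\preceq\beta DHD$, then $F(H')\le\beta^3F(H)$.

*Proof.* (i) The expression in braces is the mean squared error of the linear estimator of $\xi$ with weights $W$. The Gaussian conditional mean is linear and optimal. Minimizing $p_j+\|W_j\|^2/p_j$ over $p_j$ gives $2\|W_j\|$.

(ii) Let $X=A(p)^{-1}H^{1/2}$, so that $X^\top X=\Gamma-\Gamma P\Gamma$. This gives the first claim. For the second, apply $\|Y\|_F^2\ge2\langle X,Y\rangle-\|X\|_F^2$ to $Y=H^{1/2}(I-W)$.

(iii) The choice $W=I$ gives the upper bound. Let $w_k$ be the diagonal entries of $W$ in an eigenbasis of $H$. The sum $\sum_j\|W_j\|$ is at least the nuclear norm of $W$, hence at least $\sum_k|w_k|$. The objective is thus at least $\sum_k[\lambda_k(1-w_k)^2+2|w_k|]$. Conclude with $(1-w)^2+2|w|\ge1$.

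(iv) Use the inequality in (ii) with $X=\alpha H^{1/2}$, where $\alpha=(h\operatorname{tr}H)^{-1/2}\le1$. Since $\|He_j\|^2\le h\operatorname{tr}H$, it gives $\|H^{1/2}(I-W)\|_F^2\ge\alpha\operatorname{tr}H-2\sum_j\|W_j\|$.

(v) If $W$ is optimal for $H$, evaluate the objective for $H'$ at $D^{-1}WD$. ∎

Under Assumptions 4.1 and 4.2, $(H_\Theta)_{jj}=r_j\sqrt T/d\ge1$. Part (iv) then gives
$$F(H_\Theta)\ge\sqrt N/L,\qquad V_T(\Theta)\ge\frac{d\sqrt{NT}}{2L}\ge\frac{\kappa^7N^2d^2}{2L}.\tag{1}$$

**Lemma A.2 (Martingales with polynomial increments).** Let $(\Delta_l)$ be martingale differences in a Euclidean space. Suppose that, given the past, each $\Delta_l$ is a polynomial of degree at most $4$ in a Gaussian vector. Let $\nu_l=\mathbb E[\|\Delta_l\|^2\mid\text{past}]$ and fix $\nu>0$. With probability at least $1-e^{-\kappa}$,
$$\Big\|\sum_{l\le k}\Delta_l\Big\|\le C\kappa^3\sqrt\nu\quad\text{for all }k\text{ such that }\sum_{l\le k}\nu_l\le\nu.$$

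*Proof.* The $\nu_l$ are predictable, so by stopping we may assume $\sum_l\nu_l\le\nu$.

A Gaussian polynomial of degree at most $4$ has $L^\kappa$ norm at most $\kappa^2$ times its $L^2$ norm (hypercontractivity; Janson, 1997). This extends to vectors by Minkowski's inequality. Hence $\mathbb E[\|\Delta_l\|^\kappa\mid\text{past}]\le(\kappa^4\nu_l)^{\kappa/2}$. By Jensen's inequality,
$$\mathbb E\Big(\sum_l\|\Delta_l\|^2\Big)^{\kappa/2}\le\nu^{\kappa/2}\,\mathbb E\sum_l\frac{\nu_l}\nu\Big(\frac{\|\Delta_l\|^2}{\nu_l}\Big)^{\kappa/2}\le(\kappa^4\nu)^{\kappa/2}.$$

In a Hilbert space, the $L^\kappa$ norm of the maximum of a martingale is at most $C\kappa$ times that of its square function (Burkholder, 1988). Markov's inequality concludes. ∎

## B. Appendix: From arm pulls to queries

**Lemma B.1 (Reduction).** Under Assumptions 4.1 and 4.2, any query procedure whose precisions are all at least $1/(\kappa^5N)$ can be run as a bandit algorithm. W.o.p., if its total price $\Pi$ is at most $\kappa^5Nd$, the realized regret is at most
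$$\frac\varepsilon4V_T(\Theta)+\big(1+O(1/\kappa)\big)\frac{\sqrt T}2\big(\Pi+\|\hat\Phi-\Phi\|_F^2\big).$$
Moreover, w.o.p., $F(H)=(1+O(1/\kappa))F(H_\Theta)$ and $\|H\|\le T$.

*Proof.* **Warm-up.** Each agent pulls each basis vector $\kappa^5Nd$ times and forms the empirical mean $\tilde\theta_j$. This costs at most $2L\kappa^5N^2d^2$, which is at most $\varepsilon V_T/4$ by (1). W.o.p., $\|\tilde\theta_j-\theta_j\|^2\le1/(\kappa^4N)$ for all $j$. We work on this event.

Put $\tilde r_j=\|\tilde\theta_j\|$ and $u_j=\tilde\theta_j/\tilde r_j$. Then $|\tilde r_j/r_j-1|\le1/\kappa$. The two claims on $H$ follow from Lemma A.1(v) and from $\operatorname{tr}H\le2LN\sqrt T/d$.

The angle between $u_j$ and $\theta_j$ has sine at most $\|\tilde\theta_j-\theta_j\|/r_j\le1/\kappa$. One pull of $u_j$ costs at most $\|\tilde\theta_j-\theta_j\|^2/r_j\le1/(\kappa^3N)$.

**Queries.** Queries are served one at a time, and every other agent $i$ pulls $u_i$ meanwhile. To query $j$ on $v$, write $v=\alpha u_j+\beta z$ with $z\perp u_j$ a unit vector. Agent $j$ pulls the two arms
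$$\sqrt{1-1/\kappa}\;u_j\pm z/\sqrt\kappa.$$
The sum and difference of the two rewards give independent unbiased estimates of $\langle\theta_j,u_j\rangle$ and $\langle\theta_j,z\rangle$, each of variance at most $\kappa/2$. So we obtain a Gaussian estimate of $\langle\theta_j,v\rangle$ with known variance at most $\kappa\|v\|^2/2$. The regret of the whole network over these two rounds is at most
$$2r_j\Big(1-\sqrt{(1-1/\kappa)(1-1/\kappa^2)}\Big)+2/\kappa^3=\big(1+O(1/\kappa)\big)\,r_j/\kappa.$$

For a query of precision $p$ and price $\pi$, average $\lceil\kappa\sqrt T\pi/(2\tilde r_j)\rceil$ such pairs. The resulting estimate of $\langle\phi_j,v\rangle$ has variance at most $1/p$, and we add independent noise to make it exactly $1/p$. The number inside the ceiling is at least $\kappa^3/(4L)\ge\kappa$. The query therefore costs regret $(1+O(1/\kappa))\sqrt T\pi/2$.

The query lasts at most $\kappa^2\sqrt T\pi/2$ rounds. So if $\Pi\le\kappa^5Nd$, the warm-up and all queries fit in the horizon. In any case, the algorithm is cut off at round $T$.

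**Commitment.** Let $\hat\theta_j$ be the projection of $T^{-1/4}\sqrt{\tilde r_j}\,\hat\phi_j$ on the ball of radius $\kappa^{-2}$ around $\tilde\theta_j$. This ball contains $\theta_j$, so the projection does not increase the error, and $e_j:=\|\hat\theta_j-\theta_j\|/r_j\le2/\kappa$. Agent $j$ pulls $\hat\theta_j/\|\hat\theta_j\|$ in all remaining rounds, at a cost of at most
$$Tr_j\Big(1-\sqrt{1-e_j^2}\Big)\le\big(1+O(1/\kappa)\big)\tfrac{\sqrt T}2\|\hat\phi_j-\phi_j\|^2.\qquad∎$$

The realized regret never exceeds $2LNT$. By (1), failures of total probability $T^{-3}$ add at most $\varepsilon V_T/4$ to its expectation.

## C. Appendix: Proof of Theorem 5.2

**Part (i).** The proof extends the Gaussian-prior argument of Rusmevichientong & Tsitsiklis (2010).

Let $k=\operatorname{rank}\Theta$, and write $\Theta^\top\Theta=S^\top S$ with $S\in\mathbb R^{k\times N}$ having columns $s_j$. Draw $\Theta'=GS$, where $G$ is a sketch of width $k$. Let $\mathcal G$ be the event that all singular values of $G$ lie in $[1-\delta,1+\delta]$. On $\mathcal G$, we have $\Theta'\in\mathcal U_\delta(\Theta)$. Since $\sqrt{k/d}\le\delta/2$ and $d\ge\delta^{-3}$,
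$$\mathbb P(\mathcal G^c)\le2e^{-d\delta^2/8}\le2e^{-1/(8\delta)}=O(\delta^2).$$

Let $\mathbb E_T$ and $\mathbb P_T$ denote conditioning on the complete history, including the randomness of the algorithm. Under $\mathbb P_T$, the matrix $G$ is Gaussian with precision
$$dI+\sum_{j,t}(s_j\otimes x_{j,t})(s_j\otimes x_{j,t})^\top.$$
Let $O\in\mathbb R^{d\times(d-k)}$ have orthonormal columns that are orthogonal to the columns of $\mathbb E_TG$. Then $O^\top\Theta'$ is a centered Gaussian matrix under $\mathbb P_T$.

*A pathwise bound.* For $\|x\|\le1$ and $r'=\|\theta'\|$,
$$r'-\langle\theta',x\rangle\ge\frac{r'}2\Big\|x-\frac{\theta'}{r'}\Big\|^2\ge\frac{r'}2\|O^\top x\|^2-\langle O^\top x,O^\top\theta'\rangle+\frac{\|O^\top\theta'\|^2}{2r'}.$$
On $\mathcal G$, the realized regret $\mathcal R$ is therefore at least $(1-\delta)X-Z$, where
$$X=\sum_{j,t}\Big(\frac{r_j}2\|O^\top x_{j,t}\|^2+\frac{\|O^\top\theta'_j\|^2}{2r_j}\Big),\qquad Z=\sum_{j,t}\langle O^\top x_{j,t},O^\top\theta_j'\rangle.$$
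We have $|Z|\le X$ and $\mathbb E_TZ=0$.

*The posterior mean of $X$.* For a column $o$ of $O$, define
$$p_j(o)=\frac{r_j}{\sqrt T}\sum_t\langle x_{j,t},o\rangle^2,\qquad\xi_j(o)=\frac{T^{1/4}}{\sqrt{r_j}}\langle\theta'_j,o\rangle.$$
Then $X=\frac{\sqrt T}2\sum_o\big(|p(o)|+\|\xi(o)\|^2\big)$.

A principal block of the inverse of a positive definite matrix dominates the inverse of that block. So the posterior covariance of $G^\top o$ dominates $\big(dI+\sum_{j,t}\langle x_{j,t},o\rangle^2s_js_j^\top\big)^{-1}$. After rescaling, the posterior covariance of $\xi(o)$ dominates $\Gamma(p(o))$, computed for $H_\Theta$. Hence, for every history,
$$\mathbb E_TX\ge\frac{\sqrt T}2\sum_of(p(o))\ge(1-k/d)\,V_T(\Theta).$$

*Removing $\mathcal G^c$.* Under $\mathbb P_T$, the variable $X$ is a nonnegative constant plus the squared norm of a centered Gaussian vector. Thus $\mathbb E_TX^2\le3(\mathbb E_TX)^2$. By Cauchy–Schwarz,
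$$\mathbb E_T[\mathcal R\mathbf 1_{\mathcal G}]\ge(1-\delta)\mathbb E_TX-2\,\mathbb E_T[X\mathbf 1_{\mathcal G^c}]\ge\Big(1-\delta-2\sqrt{3\,\mathbb P_T(\mathcal G^c)}\Big)\mathbb E_TX.$$
The left side is nonnegative, so we may replace $\mathbb E_TX$ by its lower bound whatever the sign of the bracket. Taking expectations and using Jensen's inequality gives $\mathbb E[\mathcal R\mathbf 1_{\mathcal G}]\ge(1-C\delta)V_T(\Theta)$. This expectation is at most $\sup_{\mathcal U_\delta(\Theta)}R_T$.

**Part (ii).** Apply Lemma B.1 to the true population $\Theta'$. Let $\bar H$ be the Gram matrix of the vectors $T^{1/4}\theta_j/\sqrt{d\tilde r_j}$, which the controller can compute after the warm-up. The true matrix $H$ satisfies $H\preceq(1+\delta)^2\bar H$. By Lemma A.1(v), $F(\bar H)\le(1+O(\delta+1/\kappa))F(H_\Theta)$.

Let $W$ be optimal for $\bar H$, and set $p_j=\|W_j\|+1/(\kappa^5N)$. Query each $j$ on every basis vector at precision $p_j$, obtaining $Y\in\mathbb R^{d\times N}$, and output $YW$. The price is $d|p|\le d(N+1)$. The price plus the expected squared error equals
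$$d|p|+d\|H^{1/2}(I-W)\|_F^2+d\sum_j\|W_j\|^2/p_j\le(1+\delta)^2dF(\bar H)+d\kappa^{-5}.$$
Lemma B.1 and (1) conclude. ∎

## D. Appendix: Proofs of Lemma 6.1 and Theorem 6.2

### D.1. Proof of Lemma 6.1

The rows of $\Xi=G^\top\Phi$ are independent with law $\mathcal N(0,H)$. Each row of $Y$ is a noisy observation of the corresponding row of $\Xi$, with precisions $p$. Gaussian conditioning gives $\Xi=YW+\Xi'$, where $W$ is deterministic and $\Xi'$ is independent of $Y$, with independent $\mathcal N(0,\Gamma(p))$ rows.

Since $Y^\top o_l=0$, we get $\Phi^\top v_l=\Xi^\top o_l=\Xi'^\top o_l$. Given $Y$, the $o_l$ are fixed and orthonormal, which proves the lemma. ∎

For the rest of this appendix, we condition on a successful warm-up and write $F=F(H)$. Until Section D.5, we fix a budget $B$ with $\kappa^{19}B\le d$. Put
$$\Gamma_s=\Gamma(p_s),\qquad\tau_s=\operatorname{tr}\Gamma_s,\qquad\Gamma^0=\Gamma(p^0),\qquad n=Km.$$
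Since $N\le B^2$, we have $w\le B$. Hence $m\ge\kappa^{18}$ and $\kappa^{23}B\le n\le2\kappa^{23}B$. Also $\Gamma_s\preceq\Gamma^0$ for every $s$.

### D.2. Screening and rounding

**Lemma D.1.** W.o.p., for all $s$,
$$|p_s|\le|q_s|+3B/\kappa\le2B,\qquad|\hat f_s-f(p_s)|\le(\tau_s+B)/\kappa.\tag{2}$$
If $F\le B$, then w.o.p. we also have, for all $s$ and $j$,
$$\Gamma^0_{jj}\le7\kappa^2,\qquad\|\Gamma_se_j\|\le\kappa^2w,\qquad\sum_jq_{s,j}\|\Gamma_se_j\|^2\le\operatorname{tr}(\Gamma_sP_s\Gamma_s)+\frac{2\tau_s}\kappa.\tag{3}$$

*Proof.* Let $\bar p_j=q_{s,j}+B/(\kappa N)$, and let $\zeta_j$ be its rounding error. Given the past, the $\zeta_j$ are independent and centered, with $|\zeta_j|\le\kappa^{-5}$ and variance at most $\kappa^{-5}\bar p_j$. Bernstein's inequality gives $\sum_j\zeta_j\le B/\kappa$ w.o.p. Since $|p^0|\le B/\kappa$ and $|q_s|\le B$, the first claim of (2) follows.

By Lemma 6.1, given $p_s$, the $m$ terms $\langle y_l,\bar y_l\rangle$ are independent with mean $\tau_s$. Their variance is $2\operatorname{tr}\Gamma_s^2+2\tau_s+N\le2(\tau_s+B)^2$. Lemma A.2 and $m\ge\kappa^{18}$ give the second claim.

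*Screening.* The matrix $(Y_1,\dots,Y_N)$ has independent $\mathcal N(0,I+\kappa^{-2}H)$ rows. For a fixed set $J$ and $j\notin J$, the squared distance from $Y_j$ to $\operatorname{span}\{Y_i:i\in J\}$ has the law of
$$\rho_{J,j}\,\chi^2_{\kappa^2B-|J|},\qquad\text{where }\rho_{J,j}=1+\kappa^{-2}\,\Gamma(\kappa^{-2}\mathbf 1_J)_{jj}.$$
There are at most $T^{2\kappa B}$ pairs $(J,j)$ with $|J|\le\kappa B$. Each $\chi^2$ variable leaves $[\kappa^2B/2,\,2\kappa^2B]$ with probability at most $2e^{-c\kappa^2B}$, so w.o.p. none does.

On this event, each added agent has $\rho_{J_0,j}>2$. It therefore at least doubles the principal minor of $I+\kappa^{-2}H$ indexed by $J_0$. Using $\|H\|\le T$ and Lemma A.1(iii),
$$2^{|J_0|}\le\det(I+H)\le(1+T)^{\sum_k\min(\lambda_k,1)}\le(1+T)^F.$$
If $F\le B$, the cap $\kappa B$ is thus never reached. Every rejected agent then has $\rho_{J_0,j}\le8$ when it is scanned, so $\Gamma^0_{jj}\le7\kappa^2$ by monotonicity. Members of $J_0$ have $\Gamma^0_{jj}\le\kappa^2$.

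*Rounding.* Let $\bar A=A(p^0+\bar p)$ and $b_j=\bar A^{-1/2}H^{1/2}e_j$. Then $\|b_j\|^2\le\Gamma^0_{jj}\le7\kappa^2$ and $\sum_j\bar p_jb_jb_j^\top\preceq I$. Apply matrix Bernstein to $\sum_j\zeta_jb_jb_j^\top$ with $R=\nu=7\kappa^{-3}$ and $x=1/\kappa$. W.o.p., $A(p_s)\succeq(1-1/\kappa)\bar A$, and so
$$\bar A\preceq(1+2/\kappa)A(p_s).$$

This has two consequences. First, $\Gamma_s\preceq2\Gamma(\bar p)\preceq(2\kappa N/B)I$, which gives
$$\|\Gamma_se_j\|^2\le\|\Gamma_s\|\,\Gamma^0_{jj}\le14\kappa^3N/B\le\kappa^4w^2.$$
Second,
$$H^{1/2}\operatorname{diag}(q_s)H^{1/2}\preceq\bar A-I\preceq H^{1/2}P_sH^{1/2}+\tfrac2\kappa A(p_s).$$
Multiply on the right by $A(p_s)^{-1}H^{1/2}$ and on the left by its transpose. Taking traces gives the last claim of (3). ∎

### D.3. Tracking the running sums

**Lemma D.2.** Suppose $F\le B$. W.o.p., for every $s$ such that $\sum_{u\le s}\tau_u\le2KB$ and every $j$,
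$$|\hat a_j(s)-a_j(s)|\le\kappa^2w.$$

*Proof.* Condition on a successful screening and fix $j$. Let $\Gamma_{(l)}$ be the covariance in force for the $l$-th pair of probes, and let $\tau_{(l)}$ be its trace. Put $\xi_l=\Phi^\top v_l$ and $z_l=\bar y_l-\xi_l$.

The past at step $l$ consists of the earlier iterations, the current design, and the vectors $\xi,\xi'$ and answers of the earlier pairs. By Lemma 6.1, given the past, $\xi_l\sim\mathcal N(0,\Gamma_{(l)})$, the query noises are independent standard Gaussian vectors, and the primed variables are an independent copy. The variance of $y_{l,j}$ is at most $8\kappa^2$.

For $k\le n$, write $\sum_{l\le k}y_{l,j}\bar y_l=\mu+M+Z$, where
$$\mu=\sum_{l\le k}\Gamma_{(l)}e_j,\qquad M=\sum_{l\le k}\big(y_{l,j}\xi_l-\Gamma_{(l)}e_j\big),\qquad Z=\sum_{l\le k}y_{l,j}z_l.$$
Let $E=M+Z$, and define $M',Z',E'$ from the primed variables. At $k=sm$,
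$$\|\mu\|=m\,a_j(s),\qquad m^2\hat a_j(s)^2=\big(\|\mu\|^2+\langle\mu,E+E'\rangle+\langle E,E'\rangle\big)_+.$$
All bounds below hold w.o.p., simultaneously for all $k$ with $\sum_{l\le k}\tau_{(l)}\le2nB$. They also hold for the primed variables.

*Step 1: three martingale bounds.* Let $Q$ have the eigenvectors of $H$ and the eigenvalues $\min(\lambda_i,1)$. By Lemma A.1(iii), $\operatorname{tr}Q\le B$.

The increments of $M$ have conditional second moment at most $24\kappa^2\tau_{(l)}$. Those of $Z$ have conditional second moment at most $8\kappa^2B$ in the seminorm $\|\cdot\|_Q$, and at most $64\kappa^4N$ in the norm $\|\cdot\|_{I+\Gamma^0}$. Lemma A.2 and $N\le B^2$ give
$$\|M\|+\|Z\|_Q=O(\kappa^4\sqrt{nB}),\qquad\|Z\|_{I+\Gamma^0}=O(\kappa^5B\sqrt n).\tag{4}$$

*Step 2: the linear term.* The vector $\mu$ depends on earlier noise through the designs, so we bound this term pathwise. We have $\mu=H^{1/2}b$, where $b$ is a sum of $k$ vectors of the form $A(p_u)^{-1}H^{1/2}e_j$. Each has squared norm at most $(\Gamma_u)_{jj}\le7\kappa^2$, so $\|b\|\le3\kappa n$. In an eigenbasis of $H$,
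$$|\langle\mu,Z\rangle|=\Big|\sum_{\lambda_i>1}\mu_iZ_i+\sum_{\lambda_i\le1}b_i\sqrt{\lambda_i}\,Z_i\Big|\le(\|\mu\|+\|b\|)\,\|Z\|_Q.$$
With (4), this gives $|\langle\mu,E+E'\rangle|=O(\kappa^4\sqrt{nB})\,(\|\mu\|+\kappa n)$.

*Step 3: the quadratic term.* The increments $\Delta_l,\Delta'_l$ of $E,E'$ are conditionally independent and centered. Their covariances are at most $24\kappa^2(I+\Gamma_{(l)})$. So $\langle E,E'\rangle$ is a martingale, with increments
$$\langle E_{l-1},\Delta'_l\rangle+\langle\Delta_l,E'_{l-1}\rangle+\langle\Delta_l,\Delta'_l\rangle.$$
These are Gaussian polynomials of degree at most $4$, with conditional variance
$$O(\kappa^2)\big(\|E_{l-1}\|^2_{I+\Gamma_{(l)}}+\|E'_{l-1}\|^2_{I+\Gamma_{(l)}}\big)+O(\kappa^4)\big(N+\tau_{(l)}^2\big).$$
Moreover,
$$\|E\|^2_{I+\Gamma_{(l)}}\le2(1+\tau_{(l)})\|M\|^2+2\|Z\|^2_{I+\Gamma^0}.$$
By (4) and $\sum_l\tau_{(l)}\le2nB$, the conditional variances sum to $O(\kappa^{12}n^2B^2)$. Lemma A.2 gives $|\langle E,E'\rangle|=O(\kappa^9nB)$.

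*Step 4: conclusion.* Since $B\le\kappa^{-23}n$,
$$\big|m^2\hat a_j(s)^2-\|\mu\|^2\big|\le O(\kappa^{-7.5}n)\,\|\mu\|+O(\kappa^{-6.5}n^2).$$
For $x,y\ge0$, the inequality $|x^2-y^2|\le\alpha y+\beta$ implies $|x-y|\le\alpha+\sqrt\beta$. Hence
$$|\hat a_j(s)-a_j(s)|=O(\kappa^{-3.25}K)\le\kappa^{-3}K=\kappa^2w.\qquad∎$$

### D.4. The search finds a nearly optimal design

**Lemma D.3.** If $F\le B$, then w.o.p. $\min_{s\le K}f(p_s)\le F+O(B/\kappa)$.

*Proof.* Work on the events of Lemmas D.1 and D.2. Define the potential
$$\Lambda_s=1+\sum_je^{\eta(a_j(s)-s)}.$$
We show by induction that $|\hat a_j(s)-a_j(s)|\le\kappa^2w$ for all $j$. This holds at $s=0$. Suppose it holds up to $s-1$, and take $u\le s$.

*Growth of the potential.* Put $g_j=\|\Gamma_ue_j\|$ and $\pi_j=e^{\eta(a_j(u-1)-(u-1))}/\Lambda_{u-1}$. Since $\eta\kappa^2w=1/\kappa$, the induction hypothesis gives $B\pi_j/q_{u,j}\in[e^{-2/\kappa},e^{2/\kappa}]$, and (3) gives $\eta|g_j-1|\le1/\kappa$.

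By the triangle inequality, $a_j(u)\le a_j(u-1)+g_j$. Using $e^x\le1+x+x^2$ for $|x|\le1$, and then $2(g-1)\le g^2-1$,
$$\frac{2B}\eta\log\frac{\Lambda_u}{\Lambda_{u-1}}\le2B\sum_j\pi_j\Big(g_j-1+\frac{|g_j-1|}\kappa\Big)\le\sum_jq_{u,j}(g_j^2-1)+\frac C\kappa\sum_jq_{u,j}(g_j^2+1).$$
By (2), (3) and $\operatorname{tr}(\Gamma_uP_u\Gamma_u)\le\tau_u$,
$$\frac{2B}\eta\log\frac{\Lambda_u}{\Lambda_{u-1}}\le\operatorname{tr}(\Gamma_uP_u\Gamma_u)-|p_u|+O\Big(\frac{\tau_u+B}\kappa\Big).\tag{5}$$

*Comparison with the optimum.* Let $W$ attain $F$, so that $\sum_j\|W_j\|\le B$. Sum the inequality of Lemma A.1(ii) over $p_1,\dots,p_s$, and add $2s\sum_j\|W_j\|$ to both sides:
$$sF\ge\sum_{u\le s}\big(\tau_u+\operatorname{tr}(\Gamma_uP_u\Gamma_u)\big)-2\sum_j\|W_j\|\big(a_j(s)-s\big).$$
We have $a_j(s)-s\le\eta^{-1}\log\Lambda_s$ and $\log\Lambda_s\ge0$. So the subtracted term is at most $(2B/\eta)\log\Lambda_s$.

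Now sum (5), and use $(2B/\eta)\log\Lambda_0=2B\kappa^3w\log(N+1)\le KB/\kappa$. This gives
$$\sum_{u\le s}f(p_u)\le sF+\frac C\kappa\Big(KB+\sum_{u\le s}\tau_u\Big).$$
Since $\tau_u\le f(p_u)$ and $F\le B$, we obtain
$$\sum_{u\le s}f(p_u)\le sF+O(KB/\kappa)\le2KB.\tag{6}$$

In particular $\sum_{u\le s}\tau_u\le2KB$, so Lemma D.2 applies at $s$ and the induction continues. At $s=K$, inequality (6) proves the lemma. ∎

### D.5. Proof of Theorem 6.2

Work on all the events above, for all budgets that are reached.

*The test.* If Step 4 accepts a design $p$, then (2) gives $f(p)\le B$, and hence $F\le B$. Lemma D.3 and (2) then give
$$f(p)\le F+O(B/\kappa).$$
If $B\ge4F$, the same two results show that Step 4 accepts. So the last budget $B_*$ reached is at most $\max(B_0,8F)$. By Lemma A.1(iii), (1) and Lemma B.1,
$$B_*\le16N\qquad\text{and}\qquad B_*\le8LF.$$

*Price of Steps 2 and 3.* Nonzero entries of $p_s$ are at least $\kappa^{-5}$. By (2), its support has at most $2\kappa^5B$ elements. Every sketch therefore has width at most $\kappa^{19}B\le d$, and operator norm at most $3$ w.o.p. So each of these queries has price at most $9$ times its precision.

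Step 2 costs at most $9NB$. Step 3 costs at most
$$9K\big[(2\kappa^5B+2m)\,2B+4mN\big]=O(\kappa^{10}B^2w+nB+nN)=O(\kappa^{23}NB),$$
where we used $B\le16N$ and $Bw\le\sqrt{NB}+B\le20N$. The sum over all budgets is $O(\kappa^{23}NB_*)$.

*The output.* If Step 1 produces the output, its price plus its expected squared error is $2Nd\le2\kappa^{19}NB_*$.

Otherwise Step 5 produces it, at price $d|p|+N\dim U$. Let $Y$ collect the noisy copies of the $\phi_j$, and let $W$ be the minimizer in Lemma A.1(i) for the design $p$. The columns of $YW$ lie in $U$. So the squared error of projecting $\Phi$ on $U$ has expectation at most
$$\mathbb E\|\Phi-YW\|_F^2=d\operatorname{tr}\Gamma(p).$$
The last queries add $N\dim U$ to the expected squared error. Since $\dim U\le2\kappa^5B_*$, the price of Step 5 plus the expected squared error is at most $d\,f(p)+4\kappa^5NB_*$.

*Conclusion.* In both cases, the total price plus the expected squared error is at most
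$$dF+O(dB_*/\kappa)+O(\kappa^{23}NB_*)\le dF\Big(1+O(L/\kappa)+O(L\kappa^{23})\frac Nd\Big).$$
Steps 2 and 3 run only when $B\le d/\kappa^{19}$. The total price is thus $O(\kappa^4Nd)\le\kappa^5Nd$, and Lemma B.1 applies. Finally, $L/\kappa\le\varepsilon/C_0$ and $V_T(\Theta)=\frac{d\sqrt T}2F(H_\Theta)$. The theorem follows for $C_0$ large enough. ∎

## E. Appendix: Proof of Theorem 6.4

We embed many copies of the single-agent construction of Zhang et al. (2025) in a population whose sharing value is small.

Let $k=\min(d-1,\lfloor\sqrt N\rfloor)$ and $b^2=1/(4\sqrt T)$, so that $Nb^2\le1/4$. Take orthonormal vectors $e_0,\dots,e_k$ and give them to $k+1$ *reference* agents. At least $N/2$ agents remain. Give each of them the unit vector
$$\theta_i=\sqrt{1-kb^2}\;e_0+b\sum_{l=1}^k\sigma_{il}e_l,\qquad\sigma_{il}\in\{-1,1\}.$$

*The sharing value.* Let $W$ express every parameter exactly in terms of the reference agents. The bias is zero. The row of $e_0$ has norm at most $\sqrt N$, and the row of each other $e_l$ has norm at most $\sqrt{1+Nb^2}\le2$. Hence, for all signs,
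$$V_T(\Theta)\le d\sqrt T(\sqrt N+2k)\le3d\sqrt{NT}.$$

*The regret.* For a non-reference agent $i$, let $U_{il}=\sum_t(\langle x_{i,t},e_l\rangle-b\sigma_{il})^2$. Since $1-\langle\theta_i,x\rangle\ge\frac12\|x-\theta_i\|^2$ on the ball, the realized regret is at least $\frac12\sum_{i,l}U_{il}$.

Let $\sigma'$ differ from $\sigma$ only in entry $(i,l)$, and define $U'_{il}$ with $\sigma'$. We claim that
$$\mathbb E_\sigma U_{il}+\mathbb E_{\sigma'}U'_{il}\ge Tb^2/2.$$
This is clear if $\mathbb E_\sigma U_{il}>Tb^2$, so assume otherwise. Only the reward distribution of agent $i$ changes between $\sigma$ and $\sigma'$. By the chain rule,
$$\mathrm{KL}(\mathbb P_\sigma,\mathbb P_{\sigma'})=2b^2\,\mathbb E_\sigma\sum_t\langle x_{i,t},e_l\rangle^2\le4b^2\big(\mathbb E_\sigma U_{il}+Tb^2\big)\le8Tb^4=\tfrac12.$$
By Pinsker's inequality, the total variation distance is at most $1/2$. On the event $\{\sigma_{il}\sum_t\langle x_{i,t},e_l\rangle\le0\}$ we have $U_{il}\ge Tb^2$, and on its complement we have $U'_{il}\ge Tb^2$. The claim follows.

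Averaging over uniform signs shows that some population has
$$R_T(\Theta)\ge\frac12\cdot\frac N2\cdot k\cdot\frac{Tb^2}4=\frac{Nk\sqrt T}{64}.$$
Divide by $3d\sqrt{NT}$ and use $k\ge\frac12\min(d,\sqrt N)$. ∎
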